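# Generalization with Hyperbolic Labels and the Held–Karp Length of the Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Models that predict hierarchical labels often take values in a hyperbolic space. We ask how many samples the curvature $-\kappa$ and the dimension $d$ of this label space cost, when the model is an arbitrary Lipschitz map. The answer involves the traveling salesman problem. To leading order, the metric entropy of the model class is $\frac12(d-1)\sqrt\kappa\,\mathsf{HK}$, where $\mathsf{HK}$ is the value of the Held–Karp linear program of the input space. The error term is explicit, and the formula extends to hyperbolic groups and to symmetric spaces of noncompact type. We deduce that, in the regime where curvature dominates, the minimax excess risk for the worst bounded Lipschitz loss is asymptotic to $\sqrt{(d-1)\sqrt\kappa\,\mathsf{HK}/n}$, with constant exactly one. For inputs of dimension $k>3$, where $\mathsf{HK}$ is infinite, the optimal rate is $(d/n)^{1/k}+(d\sqrt\kappa/n)^{1/(k-1)}$.

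## 1 Introduction

Taxonomies and other tree-like data have accurate representations in hyperbolic spaces of low dimension [16]. Such spaces are therefore natural targets for learned maps, both inside neural networks [4] and in regression towards embedded labels [15]. The user must then choose a dimension $d$ and a curvature $-\kappa$, and would like to know what each choice costs in data.

Alvarado, Löbel and Petrache [1] study this cost for Lipschitz models $\mathcal X\to\mathcal Y$ under a bounded Lipschitz loss. They enclose the loss class in the class of all Lipschitz functions on $\mathcal X\times\mathcal Y$, and treat that space as a hyperbolic ball of radius $R$. The resulting sample size is exponential in $\sqrt\kappa\,dR$, which leads them to propose that curvature and dimension can be traded against each other. This argument gives inputs and labels the same role, and it provides no lower bound for learning. We ask what the geometry of the *label* space really costs, and whether the tradeoff holds for the optimal risk.

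The closest tool is the argument of Kolmogorov and Tikhomirov [14], which encodes a Lipschitz function one input at a time; see [18] for vector-valued classes. Applied along a minimum spanning tree of the inputs, it bounds the metric entropy by about $(d-1)\sqrt\kappa$ times the length of that tree. This can be twice the true value. Other generalization bounds in negative curvature concern real-valued predictors on curved inputs [19, 20], losses of pairwise distances between embedded entities [24, 25], or the squared distance loss [21]. We know of no earlier work that determines the entropy of the model class or the worst-case risk. Writing $h=(d-1)\sqrt\kappa$, our contributions are the following:

- We prove that the metric entropy of the Lipschitz maps from any finite metric space into hyperbolic space is $\frac h2\mathsf{HK}$, up to an explicit error (Theorem 3.1). Here $\mathsf{HK}$ is the Held–Karp relaxation of the length of the shortest tour. Neither the shortest tour nor the minimum spanning tree gives the right value. The formula also holds for other label spaces, with $h$ their volume entropy (Theorem 3.5).
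- We show that the minimax excess risk and the worst-case generalization error are both asymptotic to $\sqrt{h\,\mathsf{HK}/n}$ (Theorem 3.7). Thus the tradeoff is exact for labels, and the sample size is linear in $h$.
- For inputs of dimension $k>3$, including hyperbolic balls, we find the optimal rate up to constants independent of $d$ and $\kappa$ (Corollary 3.8). The curvature term has the exponent of a problem with one input dimension fewer.

The lower bound on entropy uses the dual of the Held–Karp program, known as moat packing [9]. The upper bound combines Edmonds' theorem on arborescences [3] with a Busemann weight, a device familiar from Herz's treatment of the Kunze–Stein phenomenon [8]. The statistical lower bound uses a truncated second moment, as in the study of all-or-nothing transitions [17].

## 2 Preliminaries

**Model spaces.** Let $M^d_\kappa$ be the hyperbolic space of dimension $d\ge2$ and curvature $-\kappa<0$, with distance $\rho$ and base point $o$. Balls $B(p,r)$ are closed. If $\omega_d$ is the volume of the Euclidean unit ball, their volume is
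$$\mathrm{Vol}(r)=d\,\omega_d\int_0^r\Big(\frac{\sinh\sqrt\kappa t}{\sqrt\kappa}\Big)^{d-1}dt\ \ge\ \omega_dr^d .$$
The growth exponent is $h=(d-1)\sqrt\kappa$. At our precision it must be distinguished from the exponent $d\sqrt\kappa$ used in [1]. We have $\sinh(t+a)\ge e^a\sinh t$ for $a\geq0$, and $\sinh(at)\ge a\sinh t$ for $a\ge1$. Hence
$$\mathrm{Vol}(r)/\mathrm{Vol}(s)\ge\max\{e^{h(r-s)},(r/s)^d\}\qquad(r\ge s>0).\tag{2.1}$$

**Covering numbers.** $N(X,\epsilon)$ is the least number of $\epsilon$-balls centered in $X$ that cover $X$. A set is *$\epsilon$-separated* if its pairwise distances exceed $\epsilon$. A maximal $\epsilon$-separated subset has at least $N(X,\epsilon)$ points, and a $2\epsilon$-separated subset has at most that many. Spaces of maps carry the supremum distance.

**Learning model.** The input space $\mathcal X$ is a compact metric space, and the label space is $\mathcal Y=B(o,R)\subset M^d_\kappa$. The model class $\widetilde{\mathcal F}$ consists of all $L$-Lipschitz maps $\mathcal X\to\mathcal Y$. A *loss of resolution $\gamma$* is a function $l:\mathcal Y\times\mathcal Y\to[-1,1]$ that is $1/\gamma$-Lipschitz in each variable. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ and an i.i.d. sample $(X_j,Y_j)_{j\le n}$, put
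$$\mathsf{Risk}(f)=\mathbb E_{\mathcal D}\,l(f(X),Y),\qquad \mathsf{GenErr}(f)=\mathsf{Risk}(f)-\frac1n\sum_{j=1}^n l(f(X_j),Y_j).$$
We study
$$\mathcal G_n=\sup_{l,\mathcal D}\ \mathbb E\sup_{f\in\widetilde{\mathcal F}}\mathsf{GenErr}(f),\qquad \mathcal E_n=\sup_l\ \inf_{\hat f}\ \sup_{\mathcal D}\Big(\mathbb E\,\mathsf{Risk}(\hat f)-\inf_{f\in\widetilde{\mathcal F}}\mathsf{Risk}(f)\Big).$$
The learner $\hat f$ knows $l$ and may output any measurable map $\mathcal X\to\mathcal Y$. The sequence $\mathcal E_n$ is nonincreasing, and empirical risk minimization gives $\mathcal E_n\le\mathcal G_n$.

**Chaining.** Apply Hoeffding's maximal inequality to an $\epsilon$-cover, and Dudley's chaining to the finer scales. This gives, for $0\le\alpha\le\epsilon$,
$$\mathcal G_n\le\sqrt{\frac{2\ln N(\widetilde{\mathcal F},\epsilon)}{n}}+\frac{12}\gamma\Big(\alpha+\frac1{\sqrt n}\int_\alpha^\epsilon\sqrt{\ln N(\widetilde{\mathcal F},t)}\,dt\Big).\tag{2.2}$$

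**The Held–Karp length.** Let $(V,c)$ be a finite metric space with base point $*$. For $A\subseteq V$, let $\partial A$ be the set of unordered pairs with exactly one point in $A$. Define
$$\mathsf{HK}(V)=\min\Big\{\sum_ec_ex_e:\ x\ge0,\ \ \sum_{e\in\partial A}x_e\ge2\ \text{ for all }\emptyset\ne A\subseteq V\setminus\{*\}\Big\}.\tag{2.3}$$
This is the Held–Karp bound [6] for the traveling salesman problem; omitting the usual degree constraints does not change the value for metric costs [5]. It is computable in polynomial time [22] and does not decrease when points are added [23]. The lengths of a minimum spanning tree and of a shortest tour satisfy $\mathsf{MST}\le\mathsf{HK}\le\mathsf{TSP}\le2\,\mathsf{MST}$. The ratio $\mathsf{HK}/\mathsf{MST}$ can approach both $1$ and $2$, and $\mathsf{TSP}/\mathsf{HK}$ can approach both $1$ and $4/3$.

For a pointed metric space $(Y,\rho,o)$, let $\mathrm{Lip}(V,Y)$ be the set of $1$-Lipschitz maps $V\to Y$ sending $*$ to $o$. To a nonempty finite $S\subseteq\mathcal X$ we associate $S^*=S\cup\{*\}$, with the metric
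$$c(x,x')=\min\{L\rho_{\mathcal X}(x,x'),2R\},\qquad c(*,x)=R.$$
Then $\mathrm{Lip}(S^*,M^d_\kappa)$ is exactly the set of $L$-Lipschitz maps $S\to\mathcal Y$. The *Held–Karp length of the inputs* is $\mathsf{HK}=\sup_S\mathsf{HK}(S^*)$. For finite $\mathcal X$ it equals $\mathsf{HK}(\mathcal X^*)$.

**Arborescences.** An arborescence is a spanning tree of $V$ directed away from $*$. We use the following form of Edmonds' theorem [3], [22, Ch. 52]. Suppose that nonnegative weights on ordered pairs give total weight at least $1$ to the arcs entering each nonempty $A\subseteq V\setminus\{*\}$. Then there is a random arborescence that contains each arc with probability at most its weight.

## 3 Growth of model classes and generalization bounds for hyperbolic labels

We begin with the formula for covering numbers.

**Theorem 3.1.** *Let $V$ be a pointed metric space with $m+1\ge2$ points. For all $d\ge2$, $\kappa>0$ and $\epsilon>0$,*
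$$-2hm\epsilon\ \le\ \ln N(\mathrm{Lip}(V,M^d_\kappa),\epsilon)-\frac h2\mathsf{HK}(V)\ \le\ 2hm\epsilon+(d+3)m\Big[3+\ln\Big(1+\frac{\mathsf{HK}(V)}{2m\epsilon}\Big)\Big].\tag{3.1}$$

At $\epsilon=1/\sqrt\kappa$, the relative error tends to zero as $\sqrt\kappa\,\mathsf{HK}(V)/m\to\infty$, uniformly in $d$, $m$ and $V$.

The proof uses one lemma for each inequality. In both, $V=\{*,v_1,\dots,v_m\}$ and $\Lambda=\mathsf{HK}(V)/2$.

**Lemma 3.2.** *There are $\lambda_1,\dots,\lambda_m\ge0$ with sum $\Lambda$ and with the following property. In any pointed geodesic space $Y$, one can choose $f(v_1),\dots,f(v_m)$ successively, with $f(v_i)$ arbitrary in a ball of radius $\lambda_i$ determined by the earlier choices, so that every outcome lies in $\mathrm{Lip}(V,Y)$. If $V=S^*$ and $Y=M^d_\kappa$, every outcome extends from $S$ to an element of $\widetilde{\mathcal F}$.*

*Proof.* By linear programming duality, $\Lambda$ is the maximum of $\sum_A\mu_A$ over weights $\mu_A\ge0$ on nonempty subsets of $V\setminus\{*\}$ such that
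$$\sum_{A:\,e\in\partial A}\mu_A\le c_e\quad\text{for every pair }e.\tag{3.2}$$
Choose a maximizer for which $\sum\mu_A|A|^2$ is largest. Suppose that two sets $A,A'$ in its support intersect and are not nested. Move a small equal weight from $A,A'$ to $A\cap A',A\cup A'$. This preserves (3.2), because
$$\mathbf 1_{\partial(A\cap A')}+\mathbf 1_{\partial(A\cup A')}\le\mathbf 1_{\partial A}+\mathbf 1_{\partial A'}.$$
It also preserves $\sum\mu_A$ and increases $\sum\mu_A|A|^2$, a contradiction. So any two sets in the support are nested or disjoint.

Form a metric tree $T$ whose vertices are these sets and the root $V$. Join each set $A$ to the smallest vertex strictly containing it, by an edge of length $\mu_A$. Let $\pi(v)$ be the smallest vertex containing $v$. The path from $\pi(u)$ to $\pi(v)$ uses the edge above $A$ exactly when $uv\in\partial A$. Hence $\pi$ is $1$-Lipschitz by (3.2).

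Let $T_0$ be the root, and let $T_i$ be the union of the paths from the root to $\pi(v_1),\dots,\pi(v_i)$. Then $T_i$ arises from $T_{i-1}$ by attaching a segment of some length $\lambda_i\ge0$, running from a point $a_i\in T_{i-1}$ to $\pi(v_i)$. Since $T_m=T$, we have $\sum\lambda_i=\Lambda$.

We construct a $1$-Lipschitz map $g:T\to Y$ that sends the root to $o$. Given $g$ on $T_{i-1}$, choose $g(\pi(v_i))$ anywhere in $B(g(a_i),\lambda_i)$, and map the new segment to a geodesic at constant speed. Then $f=g\circ\pi$ lies in $\mathrm{Lip}(V,Y)$.

For the last assertion, compact metric trees are hyperconvex, so Lipschitz maps into them extend with the same constant [11]. Extend $\pi|_S$ to an $L$-Lipschitz map $\mathcal X\to T$ and compose with $g$. The image lies in $\mathcal Y$, because $T$ lies within distance $R$ of its root. □

For the upper bound we split each distance into two directed parts. Given a $1$-Lipschitz function $b:Y\to\mathbb R$, put
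$$\Delta(p,q)=\tfrac12\big(\rho(p,q)+b(q)-b(p)\big).$$
Then $\Delta\ge0$ and $\Delta(p,q)+\Delta(q,p)=\rho(p,q)$. If $Y$ is a rooted tree and $b$ is the depth, $\Delta(p,q)$ is the length of the descending part of the path from $p$ to $q$. Only this part involves branching choices.

**Lemma 3.3.** *Let $Y$ be a separable pointed metric space, with a Borel measure $\nu$ giving mass at least $1$ to every ball of radius $\epsilon/2$. Suppose that, for some $b$ and some constants $C_0\geq1$ and $D,h\ge0$,*
$$\nu\{q:\Delta(p,q)\le s,\ \rho(p,q)\le r\}\le C_0(r/\epsilon)^De^{hs}\qquad(p\in Y,\ s\ge0,\ r\ge\epsilon).\tag{3.3}$$
*Then, with $a=1+\Lambda/(m\epsilon)$,*
$$\ln N(\mathrm{Lip}(V,Y),\epsilon)\le h\Lambda+2hm\epsilon+m\ln(2C_0)+(D+3)m(2+\ln a).$$

*Proof.* Let $\Omega\subseteq Y^m$ be the set of configurations $(y_v)_{v\in V}$ with $y_*=o$ and $\rho(y_u,y_v)\le c_{uv}+\epsilon$ for all $u,v$. Take a maximal $\epsilon$-separated subset of $\mathrm{Lip}(V,Y)$. The products of $\epsilon/2$-balls around its elements are disjoint and lie in $\Omega$. Therefore the covering number is at most $\nu^m(\Omega)$.

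Let $x$ solve (2.3), and give weight $x_{uv}/2$ to both arcs $(u,v)$ and $(v,u)$. Edmonds' theorem yields a random arborescence $\mathcal T$ with $z_{uv}:=\mathbb P[(u,v)\in\mathcal T]\le x_{uv}/2$. For an unordered pair $e=uv$, put $\bar z_e=\max\{z_{uv},z_{vu}\}$. Then $\sum\bar z_ec_e\le\Lambda$. Also $\sum\bar z_e\le m$, since $\mathcal T$ has $m$ arcs.

Set $\eta=(D+3)/(a\epsilon)$ and $\varphi=h\Delta+\eta\rho$. We have $\varphi\ge0$ and $\varphi(p,q)+\varphi(q,p)=(h+2\eta)\rho(p,q)$. So for every $y\in\Omega$,
$$\mathbb E\sum_{(u,v)\in\mathcal T}\varphi(y_u,y_v)\le(h+2\eta)\sum_e\bar z_e(c_e+\epsilon)\le(h+2\eta)(\Lambda+m\epsilon)=:E.$$
By the choice of $\eta$, we have $E=h\Lambda+hm\epsilon+2(D+3)m$. Jensen's inequality gives
$$\mathbf 1_\Omega(y)\le e^E\ \mathbb E\prod_{(u,v)\in\mathcal T}e^{-\varphi(y_u,y_v)}.$$
For each arborescence, integrate the product starting from the leaves. We obtain
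$$\nu^m(\Omega)\le e^EI^m,\qquad I=\sup_p\int e^{-\varphi(p,q)}\,d\nu(q).$$

To bound $I$, divide $Y$ according to the integer parts $i$ of $\Delta(p,q)/\epsilon$ and $j$ of $\rho(p,q)/\epsilon$. Here $0\le i\le j$. By (3.3), the piece $(i,j)$ contributes at most $C_0e^{h\epsilon}(j+1)^De^{-\eta\epsilon j}$. Since $a\ge1$, we have $j+1\le ae^{j/a}$, so $e^{-\eta\epsilon j}\le(a/(j+1))^{D+3}$. Thus
$$I\le C_0e^{h\epsilon}a^{D+3}\sum_{j\ge0}(j+1)^{-2}\le2C_0e^{h\epsilon}a^{D+3},$$
and the lemma follows. □

*Proof of Theorem 3.1.* By (2.1), a ball of radius $\lambda_i$ contains a $2\epsilon$-separated set of at least $e^{h(\lambda_i-2\epsilon)}$ points. This is trivial when $\lambda_i<2\epsilon$. Make the choices of Lemma 3.2 within such sets. Two different outcomes are more than $2\epsilon$ apart at the first index where they differ. There are at least $e^{h(\Lambda-2m\epsilon)}$ outcomes, which proves the lower bound.

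For the upper bound we may rescale to $\kappa=1$. Write points of the upper half-space as $q=(e^t\xi,e^t)$, with $\xi\in\mathbb R^{d-1}$. The volume element is $d\xi\,dt$, and $b(q)=-t$ is $1$-Lipschitz. Horizontal translations and dilations act transitively and change $b$ by constants. So it suffices to check (3.3) at $p=(0,1)$.

For $\rho=\rho(p,q)$ we have $\cosh\rho=\cosh t+\frac12e^t|\xi|^2$ and $\Delta(p,q)=(\rho-t)/2$. Hence $|t|\le\rho$, and
$$|\xi|^2\le2e^{-t}(\cosh\rho-1)=e^{\rho-t}(1-e^{-\rho})^2\le\rho^2e^{2\Delta(p,q)}.$$
The set in (3.3) therefore has volume at most $2\omega_{d-1}r^de^{hs}$. Inscribing a double cone in the unit ball shows that $2\omega_{d-1}\le d\,\omega_d$. Take $\nu$ to be volume divided by $\mathrm{Vol}(\epsilon/2)$. Then (3.3) holds with $D=d$ and $C_0=d\,2^d$. Since $\ln(2C_0)\le d+3$, Lemma 3.3 gives (3.1). □

Both error terms are needed. If $V$ consists of the center $*$ and the $m$ tips of a star with legs of length $R$, then $\mathrm{Lip}(V,M^d_\kappa)=\mathcal Y^m$ and $\mathsf{HK}(V)=2mR$. At $\epsilon=R$, the middle expression in (3.1) equals $-hm\epsilon$. For $\epsilon<R$, its lower limit as $\kappa\to0$ is at least $dm\ln(R/\epsilon)$.

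We next pass to arbitrary compact inputs.

**Corollary 3.4.** *For every nonempty finite $S\subseteq\mathcal X$, every $\epsilon>0$ and every $0<\theta\le1$,*
$$\frac h2\mathsf{HK}(S^*)-2h|S|\epsilon\ \le\ \ln N(\widetilde{\mathcal F},\epsilon)\ \le\ \frac h2\mathsf{HK}\cdot\Big(1+\theta+\frac{200}{\theta\sqrt\kappa\,\epsilon}\Big).$$
*In particular, for fixed $\mathcal X,L,R$, we have $h^{-1}\ln N(\widetilde{\mathcal F},\epsilon)\to\mathsf{HK}/2\in(0,\infty]$ as $\epsilon\to0$ and $\sqrt\kappa\,\epsilon\to\infty$.*

*Proof.* The maps used for the lower bound in Theorem 3.1 extend to $\mathcal X$, by Lemma 3.2. This gives the first inequality.

For the second, we may assume $\mathsf{HK}<\infty$ and $\epsilon<R$. Put $t=\epsilon/4$, and let $S'$ be a maximal $t/L$-separated subset of $\mathcal X$, with $m$ points. All nonzero distances in $S'^*$ are at least $t$. Summing the constraints of (2.3) over singletons gives $mt\le\mathsf{HK}$.

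Two models whose restrictions to $S'$ lie in one ball of radius $\epsilon'=\theta t/4$ are within $2t+2\epsilon'\le\epsilon$ of each other. So it suffices to apply (3.1) to $S'^*$ at radius $\epsilon'$. The first error term is at most $\theta h\mathsf{HK}/2$. Using $\ln(1+x)\le x$ and $d+3\le5h/\sqrt\kappa$, the second is at most $100h\mathsf{HK}/(\theta\sqrt\kappa\epsilon)$. □

As an example, let $\mathcal X$ be a finite metric tree of total length $\ell$ and diameter $\ell_0\le2R/L$. Then
$$\mathsf{HK}=2R+L(2\ell-\ell_0).$$
A depth-first walk between the ends of a diameter, closed up through $*$, gives the upper bound. For the lower bound, scale the tree by $L$ and join its center to $*$ by a stem of length $R-L\ell_0/2$. When $S$ contains the leaves, the edge lengths of this tree are weights satisfying (3.2).

The entropy formula does not require constant curvature. The next result covers regular trees and non-elementary hyperbolic groups (by [2]), products of hyperbolic spaces, and covariance matrices of determinant one.

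**Theorem 3.5.** *Let $Y$ be either*

*(i) a geodesic Gromov-hyperbolic space such that, for each fixed $t>0$, $N(B(p,r),t)\simeq e^{hr}$ uniformly in $p\in Y$ and $r\ge0$; or*

*(ii) a Riemannian symmetric space of noncompact type, with volume entropy $h$.*

*Then for each $\epsilon>0$ there is $C=C(Y,\epsilon)$ such that every pointed metric space $V$ with $m+1\geq2$ points satisfies*
$$\Big|\ln N(\mathrm{Lip}(V,Y),\epsilon)-\frac h2\mathsf{HK}(V)\Big|\le Cm\ln\Big(2+\frac{\mathsf{HK}(V)}m\Big).$$

*Proof.* Balls of radius $r$ contain $2\epsilon$-separated sets of size $\gtrsim e^{hr}$. In case (ii) this follows from $\mathrm{Vol}(r)\gtrsim e^{hr}$ for $r\ge1$ [13]. Lemma 3.2 then gives the lower bound. It remains to verify (3.3).

In case (i), let $\nu$ count the points of a maximal $\epsilon/2$-separated set, so that $\nu(B(p,r))\lesssim e^{hr}$. Take $b=\rho(o,\cdot)$. Then $\Delta(q,p)$ is the Gromov product of $o$ and $q$ at $p$. Since triangles are $\delta$-thin for some $\delta$, the points of $[p,o]$ and $[p,q]$ at distance $\Delta(q,p)$ from $p$ are within $\delta$ of each other. The second point is at distance $\Delta(p,q)$ from $q$. So the set in (3.3) lies within $s+\delta$ of an initial segment of $[p,o]$ of length at most $r$. Its measure is $\lesssim(r+1)e^{hs}$.

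In case (ii), let $\nu$ be a suitable multiple of volume. We use standard structure theory [7]. Write $Y=\mathsf G/\mathsf K$ and $\mathsf G=\mathsf{NAK}$. Let $\varrho$ be half the sum of the positive roots, with multiplicities, so that $h=2|\varrho|$. Take the Busemann function $b(\mathsf n\exp(a)\mathsf K)=-\varrho(a)/|\varrho|$. The group $\mathsf{NA}$ acts transitively and changes $b$ by constants, so we may assume that $p$ is the identity coset.

For $a$ in the positive chamber, the mean of $e^{-hb/2}$ over the $\mathsf K$-orbit of $\exp(a)\mathsf K$ is Harish-Chandra's function $\Xi(\exp a)$. It is $\lesssim(1+|a|)^je^{-\varrho(a)}$ for some $j$ [12, Ch. VII]. The volume density in polar coordinates is $\lesssim e^{2\varrho(a)}$. Therefore, for some $D$,
$$\int_{B(p,r)}e^{-h\Delta(p,q)}d\nu(q)\lesssim\int_{|a|\le r}(1+|a|)^je^{\varrho(a)-|\varrho||a|}\,da\lesssim(1+r)^D.$$
Markov's inequality gives (3.3). □

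Exponential growth alone does not suffice. Let $Y$ be a Cayley graph of an amenable group with growth exponent $h>0$, and let $V$ be the vertex set of a cycle with $m+1$ edges of large integer length $r$. By Kesten's theorem [10], a random walk with steps uniform in the $r$-ball returns at time $m+1$ with probability $e^{-o(m)}$. For $\epsilon<1/2$ the entropy is thus at least $(1-o(1))h\,\mathsf{HK}(V)$, twice the value above.

We now return to $M^d_\kappa$ and convert entropy into a lower bound for every learner. A direct use of Fano's inequality would lose a constant factor. We show instead that, below the information threshold, almost none of a planted model can be recovered.

**Lemma 3.6.** *For $0<\theta\le1/4$ there is $K_\theta$ with the following property. Let $0<s\le\min\{\gamma,R/2\}$, let $\mathcal C\subset\mathcal Y$ be $6s$-separated, and let $v_1,\dots,v_m\in\mathcal X$ be distinct. Given $H_1,\dots,H_m>0$, write $H_I=\sum_{i\in I}H_i$ and $H=\sum_iH_i$. Suppose that a random $f\in\widetilde{\mathcal F}$ has values $W_i=f(v_i)\in\mathcal C$ satisfying*
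$$\mathbb P[W_I=w_I]\le e^{-H_I}\qquad\text{for all }I\subseteq\{1,\dots,m\},\ w\in\mathcal C^m.\tag{3.4}$$
*If $H\ge K_\theta m$ and $n\ge2H/\theta$, then*
$$\mathcal E_n\ge(1-\theta)^3\,\frac s\gamma\sqrt{\frac{2H}n}.$$

*Proof.* *The loss.* Add to each point of $\mathcal C$ a point of $\mathcal Y$ at distance $2s$ from it. The resulting $2|\mathcal C|$ points are at mutual distance at least $2s$. Select a subset $\mathcal B$ whose size is a power of two exceeding $|\mathcal C|$. Distinct nonconstant rows of a Sylvester–Hadamard matrix give functions $\chi_w:\mathcal B\to\{\pm1\}$, for $w\in\mathcal C$, that have mean zero and are pairwise orthogonal. With $\psi_p=(1-\rho(p,\cdot)/s)_+$, define
$$l(y',y)=-\frac s\gamma\sum_{w\in\mathcal C}\sum_{z\in\mathcal B}\chi_w(z)\,\psi_w(y')\,\psi_z(y).$$
In each variable the bumps are positive on disjoint sets, and $\mathcal Y$ is geodesic. So $l$ is a loss of resolution $\gamma$.

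*The distributions.* Put $\beta=(1-\theta)\sqrt{2H/n}$, so that $\beta^2\le\theta$. Given $W$, let $X=v_i$ with probability $H_i/H$, and then let $Y=z\in\mathcal B$ with probability $(1+\beta\chi_{W_i}(z))/|\mathcal B|$. By orthogonality, predicting $y'$ at $v_i$ has expected loss $-(s/\gamma)\beta\psi_{W_i}(y')$.

Let $\hat W_i$ be a point of $\mathcal C$ nearest to $\hat f(v_i)$, and let $\hat I=\{i:\hat W_i=W_i\}$. Then
$$\mathsf{Risk}(\hat f)-\mathsf{Risk}(f)\ge\frac s\gamma\,\beta\,\Big(1-\frac{H_{\hat I}}H\Big).$$
It is therefore enough to prove $\mathbb P[H_{\hat I}\ge\theta H]\le\theta$.

*Truncation.* Let $\mathbb E_0$ denote expectation for a sample drawn with $\beta=0$. The likelihood ratio of $w\in\mathcal C^m$ is
$$\mathcal L(w)=\prod_i\mathcal L_i(w_i),\qquad\mathcal L_i(w_i)=\prod_{j:X_j=v_i}\big(1+\beta\chi_{w_i}(Y_j)\big).$$
Given $W$, the variable $\ln\mathcal L_i(W_i)$ is a sum of $n$ i.i.d. terms. Its mean is
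$$\frac{nH_i}H\cdot\frac{(1+\beta)\ln(1+\beta)+(1-\beta)\ln(1-\beta)}2\le\frac{nH_i}H\cdot\frac{\beta^2}{2(1-\beta^2)}\le(1-\theta)H_i.$$
Its variance is at most $4\beta^2nH_i/H\le8H_i$. Let $G(w)$ be the indicator of the event
$$\sum_i\big(\ln\mathcal L_i(w_i)-(1-\theta)H_i\big)_+\le\theta^2H/2 .$$
At $w=W$, the left side has mean at most $\sum_i\sqrt{8H_i}\le\sqrt{8mH}$. Hence $\mathbb P[G(W)=0]\le2\theta^{-2}\sqrt{8m/H}$.

*Second moment.* Suppose that $w,w'$ agree exactly on the index set $J$. Use $G(w)$ to bound $\prod_{i\in J}\mathcal L_i(w_i)$. The remaining factors of $\mathcal L(w)\mathcal L(w')$ have a product of mean $1$ under $\mathbb E_0$, by independence and orthogonality. So
$$\mathbb E_0[\mathcal L(w)G(w)\mathcal L(w')G(w')]\le e^{(1-\theta)H_J+\theta^2H/2}.$$

Fix $I$ with $H_I\ge\theta H$. For $u\in\mathcal C^I$ define a function of the sample by $F(u)=\mathbb E_W[\mathbf 1\{W_I=u\}\mathcal L(W)G(W)]$. Then
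$$\mathbb P[\hat W_I=W_I,\ G(W)=1]=\mathbb E_0F(\hat W_I)\le\Big(\mathbb E_0\sum_uF(u)^2\Big)^{1/2}.$$
Expand the squares using an independent copy $W'$ of $W$. By (3.4), the two copies agree on $J$ with probability at most $e^{-H_J}$. Thus
$$\mathbb E_0\sum_uF(u)^2\le\sum_{J\supseteq I}e^{-\theta H_J+\theta^2H/2}\le2^me^{-\theta^2H/2}.$$
A union bound over $I$ gives
$$\mathbb P[H_{\hat I}\ge\theta H]\le2\theta^{-2}\sqrt{8m/H}+2^{3m/2}e^{-\theta^2H/4}.$$
This is at most $\theta$ when $K_\theta$ is large enough. □

We can now state the exact tradeoff.

**Theorem 3.7.** *For every $\theta\in(0,1)$ there is $C_\theta$, depending only on $\theta$, such that*
$$(1-\theta)\sqrt{\frac{(d-1)\sqrt\kappa\ \mathsf{HK}}n}\ \le\ \mathcal E_n\ \le\ \mathcal G_n\ \le\ (1+\theta)\sqrt{\frac{(d-1)\sqrt\kappa\ \mathsf{HK}}n}$$
*for all $d\ge2$ and $n\ge C_\theta h\,\mathsf{HK}$, in each of the following cases.*

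*(a) $\mathcal X$ has $m$ points, and $\lambda=\mathsf{HK}/m$ satisfies $\lambda\ge C_\theta\gamma$ and $\sqrt\kappa\,\lambda\ge C_\theta\ln(\lambda/\gamma)$.*

*(b) $\mathcal X$ is compact, $\mathsf{HK}<\infty$, and $C_\theta/\sqrt\kappa\le\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on $\theta,\mathcal X,L,R$.*

For fixed $\kappa$ and $\gamma$, case (a) only asks that the Held–Karp length per input be large.

*Proof.* It suffices to take $\theta\le1/4$ and obtain factors $1\pm O(\theta)$.

For the upper bound, put $\epsilon=\theta\gamma$. Let $H_0$ be the upper bound on $\ln N(\widetilde{\mathcal F},\epsilon)$ given by Theorem 3.1 in case (a), and by Corollary 3.4 in case (b). For large $C_\theta$, the hypotheses and $d+3\le5h/\sqrt\kappa$ give $H_0\le(1+2\theta)h\mathsf{HK}/2$.

The same results give $\ln N(\widetilde{\mathcal F},t)\le H_0\,\epsilon/t$ for $t\le\epsilon$. In case (a), this holds because the bound increases by at most $(d+3)m\ln(\epsilon/t)\le H_0\ln(\epsilon/t)$. Now (2.2) with $\alpha=0$ yields
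$$\mathcal G_n\le(\sqrt2+24\theta)\sqrt{H_0/n}\le(1+O(\theta))\sqrt{h\mathsf{HK}/n}.$$

For the lower bound, take $S=\mathcal X$ in case (a). In case (b), take a set $S$ of $m$ points with $\mathsf{HK}(S^*)\ge(1-\theta)\mathsf{HK}$, and define $\gamma_0=\theta\mathsf{HK}/(24m)$. In both cases $24m\gamma\le\theta\mathsf{HK}$ and $\sqrt\kappa\,\mathsf{HK}/m\ge C_\theta$.

Let $\mathcal C$ be a maximal $6s$-separated subset of $\mathcal Y$. If $B(p,r)\subseteq\mathcal Y$ and $r\ge12s$, the $6s$-balls around the points of $\mathcal C\cap B(p,r)$ cover $B(p,r-6s)$. Therefore
$$|\mathcal C\cap B(p,r)|\ge\mathrm{Vol}(r-6s)/\mathrm{Vol}(6s).\tag{3.5}$$

Take $s=\gamma$, and run the construction of Lemma 3.2 on $S^*$. All its balls lie in $\mathcal Y$, since every choice can be completed to a model. If $\lambda_i\le12\gamma$, choose the center of the available ball and discard the index $i$. Otherwise choose uniformly among the points of $\mathcal C$ in that ball, and put $H_i=h(\lambda_i-12\gamma)$.

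By (3.5) and (2.1), each value at a retained index has probability at most $e^{-H_i}$, given the earlier choices. This implies (3.4). Moreover
$$(1-2\theta)\,h\mathsf{HK}/2\ \le\ H\ \le\ h\mathsf{HK}/2,$$
so $H\ge C_\theta m/4$. In particular some $\lambda_i$ exceeds $12\gamma$, whence $R\ge2\gamma$. For large $C_\theta$, Lemma 3.6 applies and completes the proof. □

Inputs of higher dimension have infinite Held–Karp length. A $t$-net of a $k$-dimensional space has Held–Karp length of order $t^{1-k}$, and this determines the curvature term in the rate.

**Corollary 3.8.** *Let $L=R=\gamma=1$. Suppose that $\mathcal X$ is connected and $N(\mathcal X,t)\simeq Ut^{-k}$ for $0<t\le1$, where $k>3$ and $U\ge1$. Then*
$$\mathcal E_n\simeq\mathcal G_n\simeq\min\Big\{1,\ \Big(\frac{Ud}n\Big)^{1/k}+\Big(\frac{U(d-1)\sqrt\kappa}n\Big)^{1/(k-1)}\Big\}.$$
*The implied constants depend only on $k$ and on the constants in the hypothesis.*

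*Proof.* Put $\Phi(t)=U(dt^{-k}+ht^{1-k})$, and define $t_n$ by $\Phi(t_n)=n$. The claimed rate is comparable to $\min\{1,t_n\}$.

For $t\le1$, let $S$ be the set of centers of a minimal $t$-cover of $\mathcal X$, and let $m=|S|$. Since $\mathcal X$ is connected, the pairs in $S$ at distance at most $2t$ form a connected graph. Hence $\mathsf{HK}(S^*)\le2(1+2mt)\lesssim mt$. Theorem 3.1 gives
$$\ln N(\widetilde{\mathcal F},4t)\lesssim m(d+ht)\simeq\Phi(t).$$
If $t_n\le1$, apply (2.2) with $\epsilon=1$ and $\alpha=t_n$. Its first term vanishes. Since $k>3$, the integral is $\lesssim t_n\sqrt{\Phi(t_n)}$, so $\mathcal G_n\lesssim t_n$. If $t_n>1$, use $\mathcal G_n\le2$.

For the lower bound, put $t=\min\{t_n,1/2\}$, and choose $2t$-separated points $v_1,\dots,v_m$ with $m\simeq Ut^{-k}$. Let $s=t/K$ for a large absolute constant $K\ge24$, and let $\mathcal C$ be a maximal $6s$-separated subset of $\mathcal Y$. Draw the $W_i$ independently and uniformly from $\mathcal C\cap B(o,t)$.

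Send $x\in B(v_i,t)$ to the point of $[o,W_i]$ at distance $\min\{\rho(o,W_i),\,t-\rho_{\mathcal X}(x,v_i)\}$ from $o$, and send all other inputs to $o$. This is a $1$-Lipschitz map with value $W_i$ at $v_i$. By (3.5) and (2.1), condition (3.4) holds with
$$H_i=\max\{d\ln(K/12),\ ht/2\}.$$
For large $K$ we have $H\ge K_{1/4}m$, and also $H\simeq\Phi(t)\ge n$. Lemma 3.6 with $\theta=1/4$ and $n'=\max\{n,\lceil8H\rceil\}$ gives $\mathcal E_n\ge\mathcal E_{n'}\gtrsim t$. □

In particular, let $\mathcal X$ be a ball of radius $r\ge1$ in $\mathbb H^k$, with $k\ge4$. Comparing volumes gives $U=e^{(k-1)r}$. The number of samples that is necessary and sufficient for a small excess risk $\epsilon$ is then of order
$$e^{(k-1)r}\Big(\frac d{\epsilon^k}+\frac{(d-1)\sqrt\kappa}{\epsilon^{k-1}}\Big).$$

## 4 Conclusions and future work

Negative curvature has different effects on the two sides of a learning problem. The volume entropy of the inputs enters the sample size exponentially, while that of the labels enters linearly. When curvature dominates, the label geometry matters only through $(d-1)\sqrt\kappa$. For inputs of finite Held–Karp length this holds down to the leading constant, which for finite inputs is the value of a linear program. Corollary 3.8 also shows where the tradeoff stops: at accuracies finer than $1/\sqrt\kappa$, the term involving dimension alone takes over.

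Our statistical lower bounds concern the worst loss of a given resolution, and particular losses can be easier. We have not determined the rates for inputs of dimension $2$ and $3$, where the chaining integral produces logarithms. It would also be interesting to characterize the groups for which Theorem 3.5 holds. They include the non-elementary hyperbolic groups and exclude the amenable groups of exponential growth.
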